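# Locating Direct Interactions Under Strong Latent Traits: A Dichotomy Between Two and Three Traits

Claude

*Autonomous unpublished manuscript*

## Abstract

Questionnaires are designed so that the answers depend strongly on a few latent traits. Fused latent and graphical models also allow direct interactions between the items. Here, we determine the price of strong traits for locating these interactions. We consider $d$ items with a bounded number of categories, an incoherent low-rank component of fixed rank and large spectral norm $\beta$, and at most $s$ direct interactions of unit size, where $s\ge4$ is fixed. We first show that with one or two traits and large $d$, at least $e^{c\beta}\log d$ samples are needed. This holds for *every* such low-rank component and all item intercepts, even if both are known. Then, we show that the bound fails from three traits on. If $d$ exceeds a fixed power of $\beta$, the sample size for the most favorable loadings and intercepts is $e^{\Theta(\beta)}\log d$ with one or two traits and $\Theta(\beta^2\log d)$ with three or more. The latter rate is attained by loadings that form a spherical design.

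## 1 Introduction

We study the polytomous item response models of [Nussbaum and Giesen, 2020]. There are $d$ items, and item $i$ has the categories $\{0,\dots,m_i\}$ with $1\le m_i\le\eta$. A response pattern $x$ is encoded by the vector $\overline x\in\{0,1\}^m$ of the indicators $\mathbf 1[x_i=k]$ for $k\ge1$, where $m=\sum_i m_i$. Responses and latent traits $z\in\mathbb R^r$ have the joint density

$$p(x,z)\propto\exp\Big\{\tfrac12\overline x^\top S\,\overline x+z^\top R\,\overline x-\tfrac12|z|^2\Big\},$$

where $R$ contains the *loadings*. With $L=R^\top R$, the responses alone follow

$$p_{S,L}(x)\propto\exp\Big\{\tfrac12\overline x^\top(S+L)\,\overline x\Big\}.\tag{1}$$

The symmetric matrix $S$ consists of groups $S_{ij}\in\mathbb R^{m_i\times m_j}$ with Frobenius norms $\|S_{ij}\|_2$. Its *graph* has an edge for each non-zero group with $i\ne j$. We extend these groups by a zero row and a zero column for category $0$ and write $S_{ij}(k,l)$ for their entries. Only the diagonal entries of the groups $S_{ii}$ affect the model, so we take these groups to be diagonal. Together they form the diagonal matrix $D$ of *intercepts*.

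Nussbaum and Giesen show that a convex program recovers the graph of $S$ and the rank of $L$. Their required sample size is of order $\eta^2\operatorname{coh}(L)^{-4}d\log m$, where $\operatorname{coh}(L)$ is the largest length of the projection of a standard basis vector onto the column space of $L$. This is polynomial in $d$. The strength of the traits appears explicitly only through a lower bound on the non-zero eigenvalues of $L$. However, the constants depend on an assumption about the Hessian of the likelihood. Hence, it remains open how strong the traits can be if recovery is to be possible from polynomially many samples.

To answer this, we give the estimator every advantage. We call a pair $(D,L)$ a *test* and let $\mathcal T(r,\beta,d)$ be the set of tests with arbitrary intercepts and

$$L\succeq0,\qquad\operatorname{rank}(L)=r,\qquad\|L\|=\beta,\qquad\operatorname{coh}(L)\le\kappa/\sqrt d,$$

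where $\|L\|$ is the spectral norm and $\kappa\ge\sqrt r$ is fixed. We also fix $s\ge4$ and consider all $S$ that have intercepts $D$ and at most $s$ edges, each with $\|S_{ij}\|_2=1$. Let $n(D,L)$ be the smallest number of independent samples from which some estimator *that knows the test* finds the graph of every such $S$ with probability at least $2/3$. Throughout, $c$ and $C$ denote positive constants that depend only on $r,\eta,\kappa,s$ and may change from line to line.

Our main result is that for $\beta\ge C$, $d\ge\beta^C$, and any $m_1,\dots,m_d\le\eta$,

$$\min_{(D,L)\in\mathcal T(r,\beta,d)}n(D,L)=\begin{cases}e^{\Theta(\beta)}\log d,&r\in\{1,2\},\\[2pt]\Theta(\beta^2\log d),&r\ge3.\end{cases}\tag{2}$$

Note that the left-hand side is a minimum, so the lower bounds apply to every test. The exponential lower bound needs only $\beta,d\ge C$. Consequently, with one or two traits, a polynomial guarantee that covers all these graphs requires $\|L\|=O(\log d)$, regardless of the estimator.

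## 2 Contributions and Related Work

Sparse + low-rank graphical models were introduced for Gaussian variables by [Chandrasekaran *et al.*, 2012]. Binary versions were studied by [Chen *et al.*, 2018] and [Nussbaum and Giesen, 2019], and the polytomous version by [Nussbaum and Giesen, 2020]. The synthetic experiments in the last work use one or two traits with loadings of constant size. For growing $d$, such loadings give $\beta\asymp d$, and our lower bound becomes exponential in the number of items. This does not contradict their consistency theorem. It shows that their Hessian assumption cannot be replaced by sparsity, incoherence, and lower bounds on the signal.

It is known that graph selection can require exponentially many samples in the *width*, that is, the largest total interaction weight at a variable. [Santhanam and Wainwright, 2012] prove this for Ising models, and [Gangrade *et al.*, 2020] prove related bounds for testing changes of the graph. Their exponential bounds use nearly complete ferromagnetic cliques, which are close to rank one. Thus, the existence of *some* hard low-rank component is not new. In Sections 3 and 4, we show that *all* strong incoherent components of rank at most two are hard. This includes those for which the traits spread over a curve or an area instead of freezing at a few points.

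Algorithms that need $e^{O(\mathrm{width})}\log d$ samples are given by [Klivans and Meka, 2017] and [Wu *et al.*, 2019]. The upper bound for $r\le2$ in (2) is of this known type, and we include it only for completeness. The exponential dependence on the width can be avoided for the Sherrington–Kirkpatrick model [Chandrasekaran and Klivans, 2024]. It can also be avoided for approximately low-rank Ising models if only the distribution is to be learned, in total variation [Koehler *et al.*, 2024]. By our lower bound, the latter result has no counterpart for the graph when $r\le2$. For $r\ge3$, Section 5 gives tests for which the graph can be found with quadratic dependence on $\beta$, and Section 4 shows that this is optimal for long tests.

Our proofs borrow several ideas. The count of crossings in Section 3 is an elementary planar case of region counting for maxima of affine functions, see [Montúfar *et al.*, 2022]. The last step there applies the tube-overlap computation of [Córdoba, 1977] as a lower bound. [Bovier *et al.*, 1999] study a Hopfield model with a continuous family of states whose symmetry is broken by the randomness of the patterns. In Section 5, we suppress this effect by using the spherical designs of [Bondarenko *et al.*, 2013].

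## 3 Geometry of the Model

In this section, we describe which categories can occur together when the traits are strong. We first rescale the model. Let $v_{ik}$ be $\sqrt{d/\beta}$ times the column of $R$ for category $k$ of item $i$, and let $v_{i0}=0$. The diagonal entries of $L$ are at most $\beta\operatorname{coh}(L)^2$, and $\operatorname{tr}(L)\ge\beta$. Hence,

$$|v_{ik}|\le\kappa\qquad\text{and}\qquad\sum_{i,k}|v_{ik}|^2\ge d.$$

We call item $i$ *strong* if $\sum_k|v_{ik}|^2\ge1/2$. It follows that at least $d/(2\eta\kappa^2)$ items are strong.

In terms of $u=z/\sqrt{\beta d}$, the joint model reads

$$p(x,u)\propto\exp\Big\{\beta\sum_ig_{i,x_i}(u)-\frac{\beta d}2|u|^2+\sum_{i<j}S_{ij}(x_i,x_j)\Big\},\tag{3}$$

where $g_{ik}(u)=v_{ik}\cdot u+b_{ik}$. The $b_{ik}$ are rescaled intercepts, shifted such that $\max_kb_{ik}=0$. Equivalently, $x$ follows Model (1) and

$$u=\overline v+\frac{\xi}{\sqrt{\beta d}},\qquad\overline v=\frac1d\sum_iv_{i,x_i},\tag{4}$$

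where $\xi$ is a standard Gaussian vector that is independent of $x$.

We identify an item with its tuple $g=(g_k)_k$ of affine functions and set $\overline g=\max_kg_k$. Category $k$ is *$\delta$-active* at $u$ if $g_k(u)\ge\overline g(u)-\delta$, and *active* if this holds with $\delta=0$.

*Truncating* an item means replacing each $b_k$ by $\max\{b_k,-8\kappa^2-1\}$. On the ball $\mathcal B=\{|u|\le4\kappa\}$, every affected category satisfies $g_k\le\overline g-1$ both before and after truncation. In particular, $\overline g$ does not change on $\mathcal B$. The truncated items form a compact space $\mathcal I$, which is a disjoint union over the possible numbers of categories.

For the rest of this section, let $r=2$. We model a long test by a probability measure $\mu$ on $\mathcal I$ and define

$$\Phi(u)=\int\overline g(u)\,d\mu(g)-\tfrac12|u|^2,\qquad K=\operatorname*{argmax}_{u\in\mathbb R^2}\Phi(u).$$

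We will see that the traits concentrate near $K$. Since each $\overline g$ is $\kappa$-Lipschitz, $K$ is a compact subset of $\{|u|\le2\kappa\}$. The first lemma says that few items change their active category near a point of $K$.

**Lemma 1.** *Let $u\in K$ and $t,\rho>0$. Consider the items for which two categories $k,l$ with $|v_k-v_l|\ge\rho$ are both active at some point within distance $t$ of $u$. These items have $\mu$-measure at most $64\kappa t/\rho^2$.*

*Proof.* Let $Q_g(y)=\overline g(u+y)+\overline g(u-y)-2\overline g(u)$. Convexity gives $Q_g\ge0$, and maximality of $u$ gives $\int Q_g(y)\,d\mu\le|y|^2$. For an item as in the statement, moving $u$ to the point where $k$ and $l$ are active shows that

$$Q_g(y)\ge|(v_k-v_l)\cdot y|-4\kappa t.$$

With $a=16\kappa t/\rho$, we get $Q_g(ae_1)+Q_g(ae_2)\ge\rho a-8\kappa t=8\kappa t$. Hence, the measure is at most $2a^2/(8\kappa t)$. ∎

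Next, we call a matrix $M$ *additive on* $A\times A'$ if

$$M(k,l)-M(k',l)-M(k,l')+M(k',l')=0\qquad\text{for all }k,k'\in A,\ l,l'\in A'.$$

This means that $M$ is a function of the row plus a function of the column on $A\times A'$. A matrix that is additive on all its indices describes no interaction at all. The following lemma provides a true interaction that looks additive from every point of $K$.

**Lemma 2.** *Suppose that the strong items have positive $\mu$-measure. Then there are $g,g'\in\operatorname{supp}\mu$ and a non-additive matrix $M$, indexed by their categories, such that for every $u\in K$ the matrix $M$ is additive on the categories of $g$ and $g'$ that are active at $u$.*

The idea is that otherwise the category boundaries of many items would cross pairwise inside $K$. Nearly parallel segments that cross pairwise must pile up somewhere, which Lemma 1 forbids.

*Proof.* The *pieces* of an item $g$ are the distinct affine functions that agree with $\overline g$ on some non-empty open set. Grouping points by their active pieces partitions the plane into relatively open convex polyhedra. These are *regions* with one active piece, *edges* with two, and *vertices* with at least three. Let $\partial g$ be the union of the edges and vertices. A *crossing* of $g$ and $g'$ is a common point of an edge of $g$ and a non-parallel edge of $g'$. We complete all measures, so that projections of Borel sets are measurable.

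Suppose that the lemma is false.

*Step 1: Reduction to pieces.* Let $g,g'\in\operatorname{supp}\mu$. Any category $k$ of $g$ and any category $l$ of $g'$ are active at a common point of $K$. Otherwise, the indicator matrix of $(k,l)$ would satisfy the lemma.

In particular, each $g_k$ supports the convex function $\overline g$ at some point and thus is a convex combination of pieces. Hence, strong items in $\operatorname{supp}\mu$ have at least two pieces. Fix one such combination for each category, choosing the trivial one if $g_k$ is a piece. Wherever $g_k$ is active, so are all pieces that have positive weight in its combination.

A matrix indexed by the pieces of $g$ and $g'$ therefore extends bilinearly to their categories. If it is additive on the active pieces at a point, then its extension is additive on the active categories there. Since the lemma is assumed to fail, we obtain:

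$(\ast)$ A matrix indexed by the pieces of $g$ and $g'$ is additive if it is additive on the active pieces at every point of $K$.

*Step 2: General position on $K$.* By Lemma 1, a fixed point of $K$ lies in $\partial g'$ only for a null set of items $g'$. For fixed $g$, we apply this to the vertices of $g$ in $K$ and to a countable dense subset of $e\cap K$ for each edge $e$ of $g$. If an edge parallel to $e$ shares a point of $K$ with $e$, then it also contains a point of this dense subset, because edges are relatively open. By symmetry and Fubini's theorem, the following holds for almost every pair $(g,g')$: each point of $K\cap\partial g\cap\partial g'$ is a crossing. We call such pairs from $\operatorname{supp}\mu$ *regular*.

*Step 3: All crossings of a regular pair lie in $K$.* Let $g$ and $g'$ have $q$ and $q'$ pieces. Modulo additive matrices, the $q\times q'$ matrices form a space of dimension $(q-1)(q'-1)$. In $(\ast)$, each crossing in $K$ imposes one linear condition, and the other points of $K$ impose none. Hence, $K$ contains at least $(q-1)(q'-1)$ crossings.

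To bound the total number of crossings, translate one partition by a small generic vector. No crossing is lost, no edges overlap, and no vertex of one partition lies on an edge or vertex of the other. If there are now $X$ crossings, then the common refinement has $X$ more vertices and $2X$ more edges than the two partitions together. All three partitions satisfy Euler's relation

$$\#\text{vertices}-\#\text{edges}+\#\text{regions}=1.$$

Thus, the refinement has $q+q'-1+X$ regions. It has at most $qq'$ regions, so $X\le(q-1)(q'-1)$. This proves the claim.

We also note that, for a regular pair, every region of $g$ meets every region of $g'$ inside the disc $\{|u|\le2\kappa+1\}$. Indeed, their closures share a point of $K$ by Step 1. This point lies in one of the two regions or is a crossing. In both cases, the regions overlap arbitrarily close to it.

*Step 4: A family of edges that cross pairwise.* Every item with at least two pieces has an edge. By countable additivity, there are categories $k,l$, a number $\rho>0$, and a set $E\subseteq\operatorname{supp}\mu$ of positive measure such that each $g\in E$ has the following properties:

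- The functions $g_k$ and $g_l$ are pieces, and $|v_k-v_l|\ge\rho$.
- Both are active at a point $o=o(g)$ with $|o|\le1/\rho$ at which all other pieces are at most $\overline g(o)-\rho$.

Let $e(g)$ be the edge that contains $o$. Set $\Lambda=3(2\kappa+1)+1/\rho$ and fix $0<\theta_0<\min\{1,\rho/(2\kappa\Lambda)\}$. After shrinking $E$, the directions of the vectors $v_k-v_l$ lie in an arc of length $\theta_0$. We claim that $e(g)$ and $e(g')$ cross for every regular pair from $E$.

Let $\varphi=g_k-g_l$ and $\varphi'=g'_k-g'_l$, and let $\theta\le\theta_0$ be the angle between their gradients. By Step 3, there is a point $y$ in the regions of $g_k$ and $g'_l$ and a point $y'$ in the regions of $g_l$ and $g'_k$, both of norm at most $2\kappa+1$. So the sets $\{\varphi>0>\varphi'\}$ and $\{\varphi<0<\varphi'\}$ are both non-empty. This forces $\theta>0$, and the two sets are opposite open wedges of opening $\theta$ with a common apex $a$. The angle between $y-a$ and $y'-a$ is obtuse. Hence $|a-y|\le|y-y'|$, which gives $|a-o|\le\Lambda$.

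Suppose that another piece $\gamma$ of $g$ satisfies $\gamma(a)\ge g_k(a)=g_l(a)$. Then $\gamma-g_k$ and $\gamma-g_l$ grow at rate at least $\rho/\Lambda$ in the direction from $o$ to $a$. Their gradients have norm at most $2\kappa$, so they grow strictly in every direction within angle $\theta_0$ of this one. Since $o$ and $a$ lie on the line $\{\varphi=0\}$, one of the two wedges consists of such directions as seen from $a$. On this wedge $\gamma>\max\{g_k,g_l\}$, which is impossible because the wedge contains $y$ or $y'$.

Hence $a\in e(g)$, and by symmetry $a\in e(g')$. So $a=a(g,g')$ is a crossing, and it lies in $K$ by Step 3.

*Step 5: Overlap of tubes.* Let $\nu$ be the restriction of $\mu$ to $E$, and let $T_t(g)$ be the open $t$-neighborhood of $e(g)$. With $C_0=64\kappa/\rho^2$, Lemma 1 gives

$$\nu\{g:u\in T_t(g)\}\le C_0t\qquad\text{for all }u\in K,\ t>0.\tag{5}$$

The image of $\nu\otimes\nu$ under $a(g,g')$ is carried by $K$. By (5), it gives mass at most $C_0^2t^2$ to every open disc of radius $t$ that is centered in $K$. Hence, it is absolutely continuous. It follows that $a(g,g')$ is a Lebesgue density point of $K$ for almost every pair.

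For such a pair and small $t$, the set $T_t(g)\cap T_t(g')$ contains a rhombus of fixed shape and area $4t^2/\sin\theta$ that is centered at $a(g,g')$. Fatou's lemma, Fubini's theorem, and (5) yield

$$\iint\frac4{\sin\theta}\,d\nu\,d\nu\le\liminf_{t\to0}\frac1{t^2}\int_K\nu\{g:u\in T_t(g)\}^2\,du\le C_0^2\operatorname{area}(K)<\infty.$$

On the other hand, for $t\le1$ we can split the arc of directions into at most $2/t$ arcs of length at most $t$. By the Cauchy–Schwarz inequality, $(\nu\otimes\nu)\{\theta\le t\}\ge\nu(E)^2t/2$. Therefore $\iint\theta^{-1}\,d\nu\,d\nu=\infty$, a contradiction. ∎

## 4 Lower Bound Analysis

Our lower bounds use interactions that change the likelihood only on a rare event. Suppose that $p'\propto p\,e^h$, where $|h|\le4$ and $p(h\ne0)\le\varepsilon$. Then $p'(h\ne0)\le e^8\varepsilon$, and $p$ and $p'$ agree conditionally on $h=0$. Moreover, Jensen's inequality gives $\mathrm{KL}(p'\|p)\le\mathbb E_{p'}h-\mathbb E_ph$. Hence,

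$$\mathrm{TV}(p,p')\le C\varepsilon\qquad\text{and}\qquad\mathrm{KL}(p'\|p)\le C\varepsilon.\tag{6}$$

Now suppose that there are $N$ such models $p'$ with distinct graphs for the same $p$. By Fano's inequality, finding the graph with probability $2/3$ from $n$ samples requires

$$Cn\varepsilon\ge\tfrac23\log N-\log2.\tag{7}$$

### 4.1 One or Two Traits

**Theorem 1.** *There is $c=c(\eta,\kappa)>0$ such that the following holds for $r\in\{1,2\}$, all $\beta,d\ge1/c$, and every test $(D,L)\in\mathcal T(r,\beta,d)$. There are disjoint sets of items $I,J$ with $|I|=|J|\ge cd$, on each of which $m_i$ is constant, and a group $M$ with $\|M\|_2=1$, such that for all $i,i'\in I$ and $j,j'\in J$ the function*

$$h(x)=M(x_i,x_j)-M(x_{i'},x_j)-M(x_i,x_{j'})+M(x_{i'},x_{j'})$$

*satisfies*

$$p_{S,L}(h\ne0)\le e^{-c\beta}$$

*for every $S$ with intercepts $D$ and $\max_i\sum_{j\ne i}\|S_{ij}\|_2\le c\beta$.*

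We add some remarks before the proof. First, the theorem says that the two edges $ij,i'j'$ can be exchanged for the two edges $ij',i'j$ with almost no effect on the data. Second, $I$, $J$, and $M$ depend only on the test and not on the other direct interactions. Third, suppose that the graph of $S$ contains all four edges. Then $h$ defines a tangent direction to the group-sparse matrices at $S$. The Hessian of the likelihood maps this direction to a matrix of covariances with $h$, whose entries are $O(e^{-c\beta})$. Assumption 1 of [Nussbaum and Giesen, 2020] requires a minimum gain in such directions. Finally, the proof uses compactness and gives no numerical value for $c$.

*Proof.* If $r=1$, we append a zero row to $R$. Suppose that for every $\ell\in\mathbb N$ some test violates the claim with $c=1/\ell$. Along a subsequence, the empirical measures of the truncated items converge weakly to a measure $\mu$ on $\mathcal I$. The strong items form a closed set, so they have $\mu$-measure at least $1/(2\eta\kappa^2)$.

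Let $g,g',M$ be given by Lemma 2. After subtracting an additive matrix and rescaling, $M$ vanishes in row and column $0$ and has norm one. There is $\delta\in(0,1)$ such that $M$ is additive on the $\delta$-active categories of $g$ and $g'$ whenever $\operatorname{dist}(u,K)\le\delta$. Indeed, counterexamples for $\delta\to0$ would accumulate at a point of $K$ that violates Lemma 2.

Consider the items of the $\ell$-th test whose truncated functions differ from those of $g$ by less than $\delta/4$ on $\mathcal B$. Since $g\in\operatorname{supp}\mu$, their proportion is bounded away from zero for large $\ell$. The same holds for $g'$. From these two collections, we choose disjoint sets $I$ and $J$ of equal size at least $c'd$, where $c'>0$ does not depend on $\ell$.

Now let $S$ be as in the theorem with $c=1/\ell$. All following estimates are uniform in $S$. By (3), the density of $u$ is proportional to $\exp\{\beta d(\Phi_\ell(u)+\epsilon_\ell(u))\}$, where

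$$\Phi_\ell(u)=\frac1d\sum_i\overline g_i(u)-\tfrac12|u|^2,\qquad|\epsilon_\ell(u)|\le\frac{\log(\eta+1)}\beta+\frac1\ell\to0.$$

On $\mathcal B$, the functions $\Phi_\ell$ are uniformly Lipschitz and converge pointwise to $\Phi$, so they converge uniformly. Outside $\mathcal B$, we have $\Phi_\ell(u)\le-|u|^2/4$, whereas $\max\Phi\ge\Phi(0)=0$.

Choose $\varepsilon\in(0,\kappa^2)$ such that $\Phi\le\max\Phi-4\varepsilon$ at all points of $\mathcal B$ with distance at least $\delta$ from $K$. Comparison with a fixed disc on which $\Phi\ge\max\Phi-\varepsilon$ gives, for large $\ell$,

$$\mathbb P(\operatorname{dist}(u,K)>\delta)\le e^{-\varepsilon\beta d}.$$

Next, we condition on $u$ and on all answers except $x_i$. By (3), the probability that $x_i$ is not $\delta/2$-active for item $i$ at $u$ is at most $\eta\,e^{-\beta\delta/2+2\beta/\ell}$.

Suppose that $\operatorname{dist}(u,K)\le\delta$ and that the four answers $x_i,x_{i'},x_j,x_{j'}$ are $\delta/2$-active for their items. Then $u\in\mathcal B$, the answers $x_i,x_{i'}$ are $\delta$-active for $g$, and $x_j,x_{j'}$ are $\delta$-active for $g'$. Hence $h(x)=0$. Altogether,

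$$p_{S,L}(h\ne0)\le e^{-\varepsilon\beta d}+4\eta\,e^{-\beta\delta/2+2\beta/\ell}.$$

For large $\ell$, this is at most $e^{-\beta/\ell}$, and $c'\ge1/\ell$. This contradicts the choice of the $\ell$-th test. ∎

Theorem 1 gives the first lower bound in (2). It also rules out partial recovery of graphs with many edges.

**Corollary 1.** *Let $r\in\{1,2\}$, $\beta,d\ge C$, and $(D,L)\in\mathcal T(r,\beta,d)$.*

*(a) It holds that $n(D,L)\ge e^{c\beta}\log d$.*

*(b) Take $I,J,M$ from Theorem 1, and let $\pi:I\to J$ be a uniformly random bijection. Let $S$ have intercepts $D$, the groups $S_{i,\pi(i)}=M$, and no other edges. Then, for each $i\in I$, any estimator that uses $n$ samples finds $\pi(i)$ with probability at most $C/d+Cne^{-c\beta}$.*

*Proof.* For (a), we apply Theorem 1 with $S=D$. There are at least $d$ distinct four-cycles between $I$ and $J$, so the claim follows from (7).

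For (b), draw $j\in J$ uniformly and independently of $\pi$. Let $\pi'$ arise from $\pi$ by exchanging the values $\pi(i)$ and $j$. Then $\pi'$ is uniform and $\pi'(i)=j$. By Theorem 1 and (6), the laws of $n$ samples under $\pi$ and $\pi'$ have total variation distance at most $Cne^{-c\beta}$. Under $\pi$, the output of the estimator is independent of $j$, so it equals $j$ with probability at most $1/|J|$. ∎

The matrices $S$ in (b) have at most two non-zero groups per row. Thus, for large $d$, they satisfy the identifiability condition in Lemma 2 of [Nussbaum and Giesen, 2020].

### 4.2 Any Number of Traits

For general $r$, we use that the traits have unit variance given the responses. This limits the number of items whose answer can be uncertain given the traits.

**Theorem 2.** *Let $r\ge1$, $\beta\ge C$, and $d\ge\beta^C$. Then every test in $\mathcal T(r,\beta,d)$ satisfies $n(D,L)\ge c\beta^2\log d$.*

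*Proof.* We work with $S=D$, so that the answers are independent given $u$. Let $V_i(u)=\operatorname{tr}\operatorname{Cov}(v_{i,x_i}\mid u)\le\kappa^2$. By (4),

$$\frac\beta d\sum_iV_i(u)=\beta d\,\operatorname{tr}\operatorname{Cov}(\overline v\mid u)\le\mathbb E\big[|\xi|^2\mid u\big].$$

We square this and take expectations. Since $\mathbb E|\xi|^4=r(r+2)$, we get

$$\sum_{i,j}\mathbb E[V_iV_j]\le r(r+2)\,d^2/\beta^2.\tag{8}$$

A strong item has a vector $v_{ik}$ of length at least $(2\eta)^{-1/2}$. We project all its vectors onto this direction and cut at the largest gap. This gives a non-empty set $A_i$ of categories with $0\notin A_i$ whose vectors have distance at least $\rho=(2\eta)^{-1/2}/\eta$ from the remaining ones. Let $\chi_i=\mathbf 1[x_i\in A_i]$ and $\alpha_i(u)=\mathbb E[\chi_i\mid u]$. Then $V_i\ge\rho^2\alpha_i(1-\alpha_i)$.

We call two strong items *twins* if they have the same $m_i$ and $A_i$ and their truncated parameters lie in the same cube of a grid of side length $1/\beta$. There are at most $(C\beta)^{(r+1)(\eta+1)}$ classes of twins. Since $d\ge\beta^C$, we can form at least $cd$ disjoint pairs of twins.

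Let $u\in\mathcal B$. Truncation changes the conditional probability of each category by at most $Ce^{-\beta}$. After truncation, the conditional probabilities of twins $i,i'$ agree up to a factor $C$. Hence,

$$\mathbb P(\chi_i\ne\chi_{i'}\mid u)=\alpha_i(1-\alpha_{i'})+(1-\alpha_i)\alpha_{i'}\le C\big(V_i(u)+e^{-\beta}\big).$$

Moreover, (4) and Markov's inequality for $|\xi|^4$ give $\mathbb P(u\notin\mathcal B)\le C/\beta^2$. For two different pairs $(i,i')$ and $(j,j')$, let

$$h=\frac{(\chi_i-\chi_{i'})(\chi_j-\chi_{j'})}{\sqrt{|A_i||A_j|}}.$$

This function corresponds to a four-cycle of groups of norm one. By conditional independence,

$$\mathbb P(h\ne0)\le C\,\mathbb E[V_iV_j]+C/\beta^2.$$

By (8) and Markov's inequality, the right-hand side is at most $C/\beta^2$ for at least $cd^2$ choices of the two pairs. These choices give distinct graphs, so the claim follows from (7). ∎

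## 5 Matching Constructions

We now prove the upper bounds in (2). An interaction between two items is visible whenever the other answers leave both items undecided. We measure how often this happens by

$$\omega(p)=\min_{i\ne j}\ \sum_y\ \min_{k,l}\ p(x_i=k,\ x_j=l,\ x_{-ij}=y),$$

where $y$ ranges over the answers to the other $d-2$ items. The next lemma follows the standard covering argument for maximum likelihood, see [Wong and Shen, 1995].

**Lemma 3.** *There is $c_1=c_1(\eta)>0$ with the following property. Let $\mathcal M$ be a compact family of parameters $(S,L)$. Assume that whenever two members have different graphs, their matrices $S+L$ differ by at least $1/2$ in the norm of some off-diagonal group. Let the true model $p$ belong to $\mathcal M$ and satisfy $\omega(p)\ge\omega$. If $\mathcal M$ is covered by $N$ sets of diameter at most $c_1\omega$ with respect to $\max_x|\log p'(x)-\log p''(x)|$, then maximum likelihood over $\mathcal M$ returns a wrong graph with probability at most $Ne^{-c_1n\omega/2}$.*

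*Proof.* Let $p'$ be a member with a wrong graph. Then some entry $(k,l)$ of some off-diagonal group $(i,j)$ of $S+L$ differs from the true one by at least $1/(2\eta)$. For every $y$, the true entry equals

$$\log p(k,l,y)-\log p(k,0,y)-\log p(0,l,y)+\log p(0,0,y),$$

and likewise for $p'$. So $|\log(p'/p)|\ge1/(8\eta)$ at one of these four points. Summing over $y$ gives

$$1-\sum_x\sqrt{pp'}=\tfrac12\sum_x\big(\sqrt p-\sqrt{p'}\big)^2\ge c_1\omega,\qquad c_1=\tfrac12\big(1-e^{-1/(16\eta)}\big)^2.$$

From each covering set that contains a member with a wrong graph, we select one such member. If the estimator fails, then one of the selected members has a log-likelihood ratio of at least $-c_1n\omega$ against $p$. We apply Markov's inequality to the square root of the likelihood ratio. For each selected member, it bounds the probability of this event by $e^{c_1n\omega/2}(1-c_1\omega)^n$. A union bound completes the proof. ∎

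If the test is known, then there are at most $d^{2s}$ graphs, each with at most $s\eta^2$ bounded parameters. Moreover, adding $s$ groups of norm one changes every probability by a factor of at most $e^{2s}$. Hence, Lemma 3 implies

$$n(D,L)\le\frac C\omega\log\frac d\omega,\qquad\text{where }\omega=\omega(p_{D,L}).\tag{9}$$

Our tests are multiple-choice tests in which category $1$ is the right answer and all other categories are wrong. Given unit vectors $w_1,\dots,w_d\in\mathbb R^r$ with $\sum_iw_iw_i^\top=(d/r)I_r$, we set

$$v_{i1}=\sqrt r\,w_i\qquad\text{and}\qquad v_{ik}=0\ \text{ for }k\ne1.\tag{10}$$

Then $RR^\top=\beta I_r$. Thus, $L$ has rank $r$, all its non-zero eigenvalues equal $\beta$, and $\operatorname{coh}(L)=\sqrt{r/d}$.

### 5.1 One or Two Traits

For $r=1$ we take all $w_i=1$, and for $r=2$ the vertices of a regular $d$-gon. Let $D=0$. The entries of $L$ are at most $\kappa^2\beta/d$ in absolute value, so changing one answer changes the exponent in (1) by at most $2\kappa^2\beta$. Therefore,

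$$\omega(p_{D,L})\ge(\eta+1)^{-2}e^{-4\kappa^2\beta},$$

and (9) gives $n(D,L)\le e^{C\beta}\log d$ for $\beta,d\ge C$.

### 5.2 Three or More Traits

From three traits on, the category boundaries of any two items of the form (10) can meet on a sphere around the origin. We choose the loadings such that the direction of the traits is nearly uniformly distributed.

**Theorem 3.** *Let $r\ge3$, $\beta\ge C$, and $d\ge C(\beta\log d)^{r-1}$. For any $m_1,\dots,m_d\le\eta$, there is a test $(D,L)\in\mathcal T(r,\beta,d)$ with*

$$n(D,L)\le C\beta^2\log d.$$

*For the same test and the same matrices $S$, an estimator that knows $\beta,r,\kappa,s$ but neither $D$ nor $L$ finds the graph with probability at least $2/3$ from $C\beta^2d\log d$ samples.*

The proof uses two published results.

- A *spherical $t$-design* is a finite family of unit vectors over which every polynomial of degree at most $t$ has the same average as over the sphere. By [Bondarenko *et al.*, 2013, Theorem 1], there is a $t$-design of $d$ points in $\mathbb R^r$ whenever $d\ge C_rt^{r-1}$.
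- Let $\psi$ be analytic and bounded by $B$ in the open ellipse with foci $\pm1$ whose semi-axes sum to $1+\epsilon$. Then some polynomial of degree at most $t$ approximates $\psi$ on $[-1,1]$ with error at most $2B(1+\epsilon)^{-t}/\epsilon$. This is Bernstein's theorem, see [Trefethen, 2013, Theorem 8.2].

*Proof.* Let $w_1,\dots,w_d$ be a $t$-design with $t=\lceil6r\beta\log d\rceil$. In particular, $\sum_iw_i=0$ and $\sum_iw_iw_i^\top=(d/r)I_r$. We use the loadings (10). The entry of $D$ for the right answer to item $i$ is $2\log m_i$, and all other entries are zero. We show that $\omega(p_{D,L})\ge c/\beta^2$.

Let $\sigma_i=1$ if $x_i=1$, and $\sigma_i=-1$ otherwise. The intercepts balance the right answer against the $m_i$ wrong ones, and given $\sigma$, the wrong answers are uniform and independent. With $\tau=\beta\sqrt r/2$, it follows from $\sum_iw_i=0$ that

$$\overline v=\frac{\sqrt r}{2d}\sum_i\sigma_iw_i,\qquad p(\sigma)\propto e^{\beta d|\overline v|^2/2},\qquad p(u)\propto\exp\Big\{\sum_i\log\cosh(\tau\,w_i\cdot u)-\frac{\beta d}2|u|^2\Big\}.$$

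*Step 1: The direction of $u$ is nearly uniform.* Fix a radius $0<\varrho\le\sqrt r$, and let $\psi(y)=\log\cosh(\tau\varrho y)$ and $\epsilon=1/(r\beta)$. In the corresponding ellipse, $|y|\le2$ and $|\operatorname{Im}(\tau\varrho y)|\le1$. Hence $\operatorname{Re}\cosh(\tau\varrho y)\ge\cos1$, and $\psi$ is analytic and bounded by $C\beta$. Bernstein's theorem gives a polynomial of degree at most $t$ with error at most

$$C\beta^2e^{-t/(2r\beta)}\le C\beta^2/d^3\le C/d.$$

By the design property, the sum of this polynomial over the arguments $w_i\cdot\zeta$ does not depend on the unit vector $\zeta$. Therefore, $\log p(u)$ varies by at most $C$ on the sphere $|u|=\varrho$. So given $|u|=\varrho$, the direction of $u$ has density at least $c$ with respect to the uniform distribution. Moreover, $|\overline v|\le\sqrt r/2$ and (4) imply $\mathbb P(|u|\le\sqrt r)\ge1/2$.

*Step 2: The traits come close to the boundaries of any two items.* Fix $i\ne j$ and a two-dimensional subspace that contains $w_i$ and $w_j$. Since $r\ge3$, the projection of a uniform unit vector onto this subspace has a density proportional to $(1-|y|^2)^{(r-4)/2}$ on the unit disc. Hence, the projection has length at most $1/\beta$ with probability at least $c/\beta^2$. By Step 1,

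$$\mathbb P\big(\tau|w_i\cdot u|\le r/2\ \text{ and }\ \tau|w_j\cdot u|\le r/2\big)\ge c/\beta^2.$$

By (4), the variable $\tau\,w_i\cdot(u-\overline v)$ is a centered Gaussian with variance $r\beta/(4d)\le1/\beta$. It exceeds one in absolute value with probability at most $2e^{-\beta/2}$, and the same holds for $j$. Thus, for $\beta\ge C$, the set $G$ of response patterns with

$$\tau|w_i\cdot\overline v|\le r\qquad\text{and}\qquad\tau|w_j\cdot\overline v|\le r$$

has probability at least $c/\beta^2$.

*Step 3: Both items are undecided on $G$.* Changing the answers to items $i$ and $j$ adds $(\sqrt r/d)(a_iw_i+a_jw_j)$ to $\overline v$, where $a_i,a_j\in\{0,\pm1\}$. For $x\in G$, this changes $\beta d|\overline v|^2/2$ by at most $4r+2r\beta/d$. Hence, every pattern that agrees with $x$ outside $\{i,j\}$ has probability at least $c\,p(x)$. At most $(\eta+1)^2$ patterns share the same answers outside $\{i,j\}$. So summing over $G$ gives $\omega(p_{D,L})\ge c/\beta^2$. Since $\beta\le d$, the first claim follows from (9).

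*Step 4: Unknown test.* Let $\mathcal M$ consist of all pairs $(S,R^\top R)$, where $R\in\mathbb R^{r\times m}$ has columns of length at most $\kappa\sqrt{\beta/d}$, and $S$ has intercepts in $[-d,d]$ and at most $s$ edges of norm one. The groups of $R^\top R$ have norm at most $\eta\kappa^2\beta/d\le1/4$. Hence, the separation condition of Lemma 3 holds. For each graph, there are $O(d)$ parameters of size at most $d$, and the log-probabilities are Lipschitz in them with a constant that is polynomial in $d$. Thus, $\log N\le Cd\log d$, and Lemma 3 gives the second claim. ∎

Together, Corollary 1(a), Theorem 2, Section 5.1, and Theorem 3 prove Equation (2).

## 6 Conclusion

We have determined how the strength of incoherent latent traits limits the recovery of a bounded number of direct interactions in long polytomous tests. With one or two traits, every test hides some interactions from every estimator until the sample size is exponential in $\|L\|$. Hence, polynomial guarantees that are uniform over sparse graphs cannot be extended beyond $\|L\|=O(\log d)$. With three or more traits, the best achievable sample size is of order $\|L\|^2\log d$.

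The positive result uses specially chosen loadings and the maximum likelihood estimator. We do not claim it for the convex program of [Nussbaum and Giesen, 2020] or for graphs with a growing number of edges. For three traits, it covers $\|L\|$ up to order $\sqrt d/\log d$. Whether some fixed number of traits allows polynomial recovery for $\|L\|\asymp d$ remains open.

## References

[Bondarenko *et al.*, 2013] Andriy Bondarenko, Danylo Radchenko, and Maryna Viazovska. Optimal asymptotic bounds for spherical designs. *Annals of Mathematics*, 178(2):443–452, 2013.

[Bovier *et al.*, 1999] Anton Bovier, Aernout C. D. van Enter, and Beat Niederhauser. Stochastic symmetry-breaking in a Gaussian Hopfield model. *Journal of Statistical Physics*, 95:181–213, 1999.

[Chandrasekaran and Klivans, 2024] Gautam Chandrasekaran and Adam Klivans. Learning the Sherrington-Kirkpatrick model even at low temperature. arXiv:2411.11174, 2024.

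[Chandrasekaran *et al.*, 2012] Venkat Chandrasekaran, Pablo A. Parrilo, and Alan S. Willsky. Latent variable graphical model selection via convex optimization. *The Annals of Statistics*, 40(4):1935–1967, 2012.

[Chen *et al.*, 2018] Yunxiao Chen, Xiaoou Li, Jingchen Liu, and Zhiliang Ying. Robust measurement via a fused latent and graphical item response theory model. *Psychometrika*, 2018.

[Córdoba, 1977] Antonio Córdoba. The Kakeya maximal function and the spherical summation multipliers. *American Journal of Mathematics*, 99(1):1–22, 1977.

[Gangrade *et al.*, 2020] Aditya Gangrade, Bobak Nazer, and Venkatesh Saligrama. Limits on testing structural changes in Ising models. arXiv:2011.03678, 2020.

[Klivans and Meka, 2017] Adam Klivans and Raghu Meka. Learning graphical models using multiplicative weights. In *IEEE Symposium on Foundations of Computer Science (FOCS)*, 2017.

[Koehler *et al.*, 2024] Frederic Koehler, Holden Lee, and Thuy-Duong Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.

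[Montúfar *et al.*, 2022] Guido Montúfar, Yue Ren, and Leon Zhang. Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. *SIAM Journal on Applied Algebra and Geometry*, 6(4), 2022.

[Nussbaum and Giesen, 2019] Frank Nussbaum and Joachim Giesen. Ising models with latent conditional Gaussian variables. In *International Conference on Algorithmic Learning Theory (ALT)*, 2019.

[Nussbaum and Giesen, 2020] Frank Nussbaum and Joachim Giesen. Disentangling direct and indirect interactions in polytomous item response theory models. In *International Joint Conference on Artificial Intelligence (IJCAI)*, 2020.

[Santhanam and Wainwright, 2012] Narayana P. Santhanam and Martin J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*, 58(7):4117–4134, 2012.

[Trefethen, 2013] Lloyd N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

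[Wong and Shen, 1995] Wing Hung Wong and Xiaotong Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics*, 23(2):339–362, 1995.

[Wu *et al.*, 2019] Shanshan Wu, Sujay Sanghavi, and Alexandros G. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2019.
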